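# APPROXIMATE UNATE THEORIES FOR PARTIALLY DEFINED BOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crama, Hammer and Ibaraki proved that it is NP-complete to decide whether a partially defined Boolean function has a unate extension. We show that it is NP-hard even to distinguish functions having such an extension from those for which no unate function explains more than a fraction $1/2+3/\sqrt{\log_2 N}$ of the $N$ observations. This is best possible apart from the constant 3: for all data with $N\geq 2$, a randomized polynomial-time procedure finds a unate function explaining a fraction at least $1/2+1/(50\sqrt{\log_2 N})$. The analysis of the procedure rests on a lower bound of Sperner type, valid for every subset of the cube after a random complementation of the variables.

## 1. Introduction

The problem studied in this paper is that of explaining a list of observations by a theory in which each factor either never hinders the effect or never favors it. Such a theory is a *unate* Boolean function. When the role of every factor is known, a suitable theory is easy to find, if there is one. When the roles are unknown, Crama, Hammer and Ibaraki [6, theorem 8] proved that deciding whether such a theory exists is NP-complete. Their theorem leaves open the possibility of efficiently finding a unate theory which explains most of the observations. One of the two constant functions always explains half of them.

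We determine, within a constant factor, how much can be gained over one half. With $N$ observations, a gain of order $1/\sqrt{\log N}$ is always available, and is obtained by assigning the roles of the factors at random (theorem 2). A gain exceeding $3/\sqrt{\log N}$ is NP-hard to obtain, even when some unate theory explains every observation (theorem 3). For weighted observations, and with a larger constant, the difficulty persists when this perfect theory is a disjunction of conjunctions of only $O(\log\log N)$ literals each (theorem 5).

Theories which may misclassify some observations were studied, under the name of best-fit extensions, by Boros, Ibaraki and Makino [2], who solve the positive case in polynomial time. Recently, ten Cate [4] classified the corresponding problem for all classes of functions generated by a set of connectives; the unate functions do not form such a class. For unate functions, the reduction in [6], combined with the inapproximability of satisfiability, excludes a small constant proportion of errors. We know of no stronger earlier result.

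Hardness at the level $1/2+\eta$, for every fixed $\eta>0$, is familiar in learning theory. It is known for fitting nearly conjunctive data by a threshold function (Feldman et al. [7]). It is also known for fitting a two-term disjunctive form by a bounded number of terms (Khot and Saket [10]), or by a function of a bounded number of threshold functions (Ghoshal and Saket [8]). In these results the admissible theories have a restricted form, whereas ours are arbitrary unate functions of any size. On the positive side, Blum, Burch and Langford [1] obtain a gain of order $1/\sqrt n$ for positive functions of $n$ variables under the uniform distribution. Theorem 2 makes no assumption on the distribution or on the observed values.

Sections 2 and 3 introduce the formalism and prove the combinatorial result behind the procedure. Section 4 presents the two matching bounds, and section 5 deals with theories of low order. The reductions are given in the appendix.

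## 2. Unate theories and their agreement with the data

A small example will fix the ideas.

EXAMPLE 1

An effect occurs when exactly one of two factors is present, and all four combinations have been observed.

| $x_1$ | $x_2$ | $f$ |
|---|---|---|
| 1 | 0 | 1 |
| 0 | 1 | 1 |
| 0 | 0 | 0 |
| 1 | 1 | 0 |

No unate function explains this table. Each of the unate functions $x_1\vee x_2$ and $\bar x_1\vee\bar x_2$ explains three of its four lines.

A *partially defined Boolean function* $f$ is given by disjoint sets $T,F\subseteq\{0,1\}^n$, on which it takes the values 1 and 0 respectively. The elements of $S=T\cup F$ are the *observations*, and we assume that $N=|S|\geq2$. Each observation $X$ has a positive rational weight $w(X)$, and the weights add up to 1. We call $f$ *unweighted* if all weights equal $1/N$. We write $\log$ for the logarithm to base 2, and

$$H=\sum_{X\in S}w(X)\log\frac1{w(X)}\leq\log N$$

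for the entropy of the weights. The *agreement* of a Boolean function $g$ is

$$\operatorname{agr}(g)=w(\{X\in S\mid g(X)=f(X)\}),$$

and its *advantage* is $\operatorname{agr}(g)-1/2$. The *extensions* of $f$ are the functions of agreement 1.

An *orientation* is a vector $\varepsilon\in\{-1,1\}^n$. It defines a partial order on $\{0,1\}^n$:

$$X\leq_\varepsilon Y\quad\text{if and only if}\quad \varepsilon_i(y_i-x_i)\geq0\ \text{ for } i=1,\dots,n.$$

This is the usual order after complementation of the variables with $\varepsilon_i=-1$. If $d$ denotes the Hamming distance, then

$$X\leq_\varepsilon Y\ \Rightarrow\ \langle\varepsilon,Y-X\rangle=d(X,Y).\tag{1}$$

A function $g$ is *$\varepsilon$-positive* if $X\leq_\varepsilon Y$ implies $g(X)\leq g(Y)$. It is *unate* if it is $\varepsilon$-positive for some $\varepsilon$. A disjunctive form is *unate* if no variable occurs in it both complemented and uncomplemented.

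The following fact is known (see [2]). We recall its short proof.

LEMMA 1

For a given $\varepsilon$, an $\varepsilon$-positive function of maximum agreement can be found in polynomial time, as a unate disjunctive form with at most $|T|$ terms.

*Proof*

Join $X\in T$ to $Y\in F$ by an edge whenever $X\leq_\varepsilon Y$. The observations misclassified by an $\varepsilon$-positive function form a vertex cover of this bipartite graph.

Conversely, let $C$ be a vertex cover, and put $g(Y)=1$ exactly when $X\leq_\varepsilon Y$ for some $X\in T\setminus C$. This function is $\varepsilon$-positive, has one term for each $X\in T\setminus C$, and is correct on $S\setminus C$. A vertex cover of minimum weight is found by a maximum flow computation. □

## 3. Antichains in arbitrary sets of observations

An *$\varepsilon$-antichain* is a set of vectors no two of which are comparable under $\leq_\varepsilon$. Antichains are useful because a unate function can take arbitrary values on them.

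LEMMA 2

Let $A\subseteq S$ be an $\varepsilon$-antichain. Then some function which is $\varepsilon$-positive or $(-\varepsilon)$-positive has advantage at least $w(A)/2$.

*Proof*

Let $U$ be the set of vectors lying strictly above some element of $A$ in the order $\leq_\varepsilon$. Then $U\cap A=\emptyset$, and $U\cup A'$ is closed upwards for every $A'\subseteq A$.

Let $g_1$ equal 1 exactly on $U\cup(A\cap T)$, and let $g_2$ equal 0 exactly on $U\cup(A\cap F)$. The first function is $\varepsilon$-positive and the second is $(-\varepsilon)$-positive. Both are correct on $A$, and they take opposite values everywhere else. Hence $\operatorname{agr}(g_1)+\operatorname{agr}(g_2)=1+w(A)$. □

EXAMPLE 1 (continued)

For $\varepsilon=(1,1)$, the set $T$ is an antichain of weight $1/2$. The construction gives $g_1=x_1\vee x_2$ and $g_2=\bar x_1\vee\bar x_2$.

By Sperner's theorem [13], the largest antichain of the whole cube has $\binom n{\lfloor n/2\rfloor}$ elements, whatever the orientation. This is a fraction $\Theta(1/\sqrt{\log N})$ of its $N=2^n$ points. The next theorem shows that, under a random orientation, no set of $N$ points in any dimension is worse by more than a constant factor.

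THEOREM 1

Let $\varepsilon$ be a uniformly random orientation. With probability at least $1/8$, the set $S$ contains an $\varepsilon$-antichain of weight at least

$$\frac1{\sqrt{1+609H}}.$$

The idea is to construct a rank function which increases by at least 1 at every step of a chain, but whose mean square is only $O(H)$. We build it from the maximum of an "offset" Rademacher process. Such maxima, and the exponential moment method for estimating them, are used by Liang, Rakhlin and Sridharan [11] in the study of regression.

We also need the Efron–Stein inequality [3, chapter 3] in the following form. For every real function $\phi$ of a uniformly random $\varepsilon\in\{-1,1\}^n$,

$$\operatorname{Var}\phi\leq\frac12\sum_{i=1}^n\mathbb E\,\big(\phi(\varepsilon)-\phi(\varepsilon^{(i)})\big)_+^2,\tag{2}$$

where $\varepsilon^{(i)}$ is $\varepsilon$ with its $i$-th sign reversed, and $u_+=\max(u,0)$.

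*Proof*

Put $h(Y)=\ln(1/w(Y))$, and define, for $X\in S$,

$$R_\varepsilon(X)=\max_{Y\in S}\big\{2\langle\varepsilon,X-Y\rangle-d(X,Y)-4h(Y)\big\},\tag{3}$$

$$G_\varepsilon(X)=\tfrac12\big(R_\varepsilon(X)-R_{-\varepsilon}(X)\big).$$

(a) *The function $G_\varepsilon$ increases along chains.* Let $X\leq_\varepsilon X'$, and replace $X$ by $X'$ in (3). For each $Y$, the first term increases by $2d(X,X')$, by (1), while the distance to $Y$ increases by at most $d(X,X')$. Therefore $R_\varepsilon(X')\geq R_\varepsilon(X)+d(X,X')$. Since $X'\leq_{-\varepsilon}X$, we also have $R_{-\varepsilon}(X)\geq R_{-\varepsilon}(X')+d(X,X')$. Hence

$$X\leq_\varepsilon X',\ X\neq X'\ \Rightarrow\ G_\varepsilon(X')\geq G_\varepsilon(X)+1.\tag{4}$$

(b) *The maximum in (3) is attained near $X$.* Fix $X\in S$. For each $\varepsilon$, choose a maximizer $Y^*$ in (3), and put $D=d(X,Y^*)$. Comparison with the candidate $Y=X$ gives

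$$2\langle\varepsilon,X-Y^*\rangle-D-4h(Y^*)\geq-4h(X).$$

Divide by 4, add $D/8$ to both sides, and exponentiate. This yields

$$e^{D/8-h(X)}\leq w(Y^*)\,e^{\langle\varepsilon,X-Y^*\rangle/2-D/8}\leq\sum_{Y\in S}w(Y)\,e^{\langle\varepsilon,X-Y\rangle/2-d(X,Y)/8}.$$

For fixed $Y$, the quantity $\langle\varepsilon,X-Y\rangle$ is a sum of $d(X,Y)$ independent random signs. Since $\cosh(1/2)\leq e^{1/8}$, the last sum has expectation at most $\sum_Yw(Y)=1$. By Jensen's inequality,

$$\mathbb E\,D\leq8h(X).\tag{5}$$

(c) *The function $G_\varepsilon$ is small on average.* Using $Y^*$ as a candidate for the orientation $\varepsilon^{(i)}$, we get

$$R_\varepsilon(X)-R_{\varepsilon^{(i)}}(X)\leq4|x_i-y_i^*|.$$

Thus (2) and (5) give $\operatorname{Var}R_\varepsilon(X)\leq8\,\mathbb E\,D\leq64h(X)$. The variables $R_\varepsilon(X)$ and $R_{-\varepsilon}(X)$ have the same distribution. Subtracting their common mean from both, and using $(u-v)^2/4\leq(u^2+v^2)/2$, we obtain $\mathbb E\,G_\varepsilon(X)^2\leq64h(X)$.

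It follows that

$$\sigma_\varepsilon^2=\sum_{X\in S}w(X)G_\varepsilon(X)^2$$

has expectation at most $64H\ln2$. By Markov's inequality, with probability at least $1/8$,

$$12\sigma_\varepsilon^2\leq12\cdot\tfrac87\cdot64H\ln2\leq609H.\tag{6}$$

(d) *Extraction of an antichain.* Fix an orientation satisfying (6), and let $\beta$ be the largest weight of an $\varepsilon$-antichain in $S$. Draw $X$ according to $w$, and let $\xi$ be $G_\varepsilon(X)$ plus an independent uniform variable on $(-1/2,1/2)$.

The density of $\xi$ at a point $u$ is the weight of $\{X\in S: |G_\varepsilon(X)-u|<1/2\}$. By (4) this set is an antichain, so the density is at most $\beta$. Consequently,

$$\sigma_\varepsilon^2+\frac1{12}=\mathbb E\,\xi^2=\int_0^\infty2u\Pr(|\xi|>u)\,du\geq\int_0^{1/(2\beta)}2u(1-2\beta u)\,du=\frac1{12\beta^2}.$$

Together with (6), this gives $\beta^{-2}\leq1+609H$. □

## 4. Approximate unate theories

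### 4.1. A RANDOMIZED PROCEDURE

Consider the following procedure. Draw $\varepsilon$ uniformly at random, apply lemma 1 to $\varepsilon$ and to $-\varepsilon$, and retain the better of the two resulting functions.

THEOREM 2

For every partially defined Boolean function with $N\geq2$ observations, weighted or not, the procedure runs in polynomial time and returns a unate disjunctive form $g$. With probability at least $1/8$,

$$\operatorname{agr}(g)\geq\frac12+\frac1{2\sqrt{1+609H}}\geq\frac12+\frac1{50\sqrt{\log N}}.$$

*Proof*

The first inequality follows from theorem 1 and lemmas 1 and 2. The second holds because $1+609H\leq625\log N$. □

Independent repetitions make the probability of failure exponentially small. Notice that $f$ need not have a unate extension.

### 4.2. THE LIMIT OF EFFICIENT PROCEDURES

One might expect to do much better when a unate extension is known to exist. Our main theorem shows that, in the worst case, this knowledge is worth only a constant factor in the advantage.

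We say that it is NP-hard to *distinguish* two cases if a deterministic polynomial-time reduction maps satisfiable formulas to the first case and unsatisfiable ones to the second. In the statements below, $N$ is taken large enough for the two cases to be disjoint.

THEOREM 3

Given an unweighted partially defined Boolean function $f$ with $|T|=|F|=N/2$, it is NP-hard to distinguish the following cases:

(i) $f$ has a unate extension;

(ii) every unate function has agreement at most $\dfrac12+\dfrac3{\sqrt{\log N}}$.

This remains true if the extension in (i) is required to have the form "at least $q$ of the conjunctions $P_1,\dots,P_m$ equal 1", where each $P_j$ has two literals and no variable occurs with both signs.

The proof is in the appendix. In the last assertion, two literals cannot be replaced by one unless P = NP. Indeed, the extension would then be a threshold function, all threshold functions are unate, and threshold extensions are found by linear programming [6, section 8.4].

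By theorem 2, case (ii) would be empty if 3 were replaced by any constant below $1/50$. Since an advantage never exceeds $1/2$, the two theorems also settle the order of the best approximation ratio.

COROLLARY

A unate disjunctive form whose advantage is within a factor $25\sqrt{\log N}$ of the maximum can be found in randomized polynomial time. Achieving a factor smaller than $\frac16\sqrt{\log N}$ is NP-hard, even for unweighted functions having a unate extension. □

## 5. Low-order theories

A function has *order* at most $r$ if it has a disjunctive form with at most $r$ literals in each term. An extension of low order makes a larger advantage accessible, by an elementary argument.

THEOREM 4

If $f$ has an extension of order at most $r$, then a unate disjunctive form of advantage at least $2^{-r-2}$ can be found deterministically, in time $(n+1)^r$ times a polynomial in the size of the data.

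*Proof*

For each $X\in T$, find by enumeration a conjunction $P_X$ of at most $r$ literals which equals 1 at $X$ and vanishes on $F$. For a random $\varepsilon$, each $P_X$ is $\varepsilon$-positive with probability at least $2^{-r}$. The method of conditional expectations therefore yields an orientation for which the observations $X$ with $\varepsilon$-positive $P_X$ have total weight at least $2^{-r}w(T)$.

The disjunction of these $P_X$ is unate and has agreement at least $1-(1-2^{-r})w(T)$. If $w(T)\leq1/2+2^{-r-2}$, this is at least $1/2+2^{-r-2}$. Otherwise, take the constant 1. □

For weighted data, an exponential decay in $r$ is unavoidable. Moreover, the difficulty described in theorem 3 already appears at order $O(\log\log N)$.

THEOREM 5

The following statements hold for weighted partially defined Boolean functions.

(a) For every fixed $r\geq7$, it is NP-hard to distinguish those having a unate extension of order at most $2r$ from those for which every unate function has advantage at most $(9/10)^r$.

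(b) For some constant $C$, it is NP-hard to distinguish those having a unate extension of order at most $C\log\log N$ from those for which every unate function has advantage at most $C/\sqrt{\log N}$.

This proof is also in the appendix. If (b) held with an order $o(\log\log N)$, then theorem 4 would distinguish the two cases, and every problem in NP could be solved in time $s^{o(\log\log s)}$ on inputs of size $s$.

## 6. Conclusions

The advantage which a randomized polynomial-time procedure can guarantee for a unate theory is $\Theta(1/\sqrt{\log N})$, unless NP = RP. This holds whether or not a perfect unate theory is known to exist. In the worst case, no efficient way of choosing the roles of the factors improves on a random choice by more than a constant factor.

Two questions seem natural. The first is whether the guarantee of theorem 2 can be met in deterministic polynomial time. The second concerns the constants, which we have not optimized: we know neither the best coefficient of $1/\sqrt{\log N}$ in theorems 2 and 3, nor the best base of the exponential in theorems 4 and 5.

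## Appendix

### A COMMON CONSTRUCTION

Both reductions encode a clause by a pair of vectors, as in [6]. We combine many such pairs through a positive function: a majority in one case, a disjunction of disjoint conjunctions in the other. Composition with positive functions is a known means of amplifying hardness (O'Donnell [12]). To keep the instances of polynomial size, we select the clauses by pairwise independent sampling (Chor and Goldreich [5]).

Håstad [9] proved that, for every $\eta>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\eta$ of the clauses. Take $\eta=1/200$. We may assume that no clause contains complementary literals, since deleting such clauses can only increase the falsified fraction.

If there are $m$ clauses, choose a prime $p$ between $100m$ and $200m$, and repeat the clauses cyclically to form a list $C_0,\dots,C_{p-1}$. Each original clause occurs at least $0.99p/m$ times, and $0.99\cdot0.12>1/9$. It is therefore NP-hard to distinguish:

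(A) some assignment satisfies all of $C_0,\dots,C_{p-1}$;

(B) every assignment falsifies at least $p/9$ of them.

By first duplicating the whole formula, we can make $p$ exceed any prescribed constant.

Consider a finite set of *blocks*. Each block $s$ has its own copy of the variables of the formula, and $p$ further variables $z_{s,0},\dots,z_{s,p-1}$. Given a clause index $j_s$ and a bit $b_s$ for every block, write $J=(j_s)$ and $b=(b_s)$. The vector $X(J,b)$ is defined in block $s$ as follows:

- $z_{s,j_s}=1$, and $z_{s,j}=0$ for $j\neq j_s$;
- the variables of $C_{j_s}$ are set so that every literal of this clause has value $b_s$;
- all other variables are 0.

The vector $X(J,b)$ determines $J$ and $b$.

In case (A), fix a satisfying assignment, and choose in each $C_j$ a literal $\ell_j$ which it makes true. Let $\ell_{s,j}$ be the copy of $\ell_j$ in block $s$. No variable occurs with both signs in the conjunctions $z_{s,j}\ell_{s,j}$. At the point $X(J,b)$ we have

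$$\sum_jz_{s,j}\ell_{s,j}=\bigvee_jz_{s,j}\ell_{s,j}=b_s.\tag{7}$$

In case (B), let $g$ be any $\varepsilon$-positive function, and write $g(J,b)$ for $g(X(J,b))$. For each block $s$, define an assignment $\alpha_s$ by making a variable true exactly when its copy in block $s$ has sign $+1$ in $\varepsilon$. Call $s$ *reversed* for $J$ if $\alpha_s$ falsifies $C_{j_s}$.

In a reversed block, the variables occurring uncomplemented in $C_{j_s}$ have sign $-1$, and those occurring complemented have sign $+1$. Changing $b_s$ from 1 to 0 therefore moves $X(J,b)$ upwards in the order $\leq_\varepsilon$. Denoting by $e_s$ the unit vector of block $s$, we conclude that

$$g(J,b)\leq g(J,b-e_s)\quad\text{if } b_s=1\text{ and } s\text{ is reversed for } J.\tag{8}$$

### PROOF OF THEOREM 3

Let $k=2q-1$ be the odd integer with $3\log p\leq k<3\log p+2$. Since $p\geq100$, we have $k\leq p$. Use the blocks $1,\dots,k$, and let $\mathcal J$ be the set of the $p^2$ sequences

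$$j_s=a+sc\pmod p,\qquad a,c\in\mathbb Z_p.$$

For $J$ uniform in $\mathcal J$, the indices $j_s$ are uniform and pairwise independent. Let $B_u$ be the set of vectors in $\{0,1\}^k$ with exactly $u$ ones, and put

$$T=\{X(J,b)\mid J\in\mathcal J,\ b\in B_q\},\qquad F=\{X(J,b)\mid J\in\mathcal J,\ b\in B_{q-1}\}.$$

Complementation $b\mapsto\bar b$ is a bijection from $B_q$ to $B_{q-1}$, so $|T|=|F|$. Moreover $N\leq p^22^k\leq4p^5$, so the construction takes polynomial time, and

$$\log N\leq k+2\log p\leq\tfrac53k\leq\tfrac{10}3q.\tag{9}$$

In case (A), equation (7) shows that the condition $\sum_{s,j}z_{s,j}\ell_{s,j}\geq q$ defines a unate extension of the required form.

In case (B), let $g$ be $\varepsilon$-positive. Let $I_s(J)$ be the indicator that $s$ is reversed for $J$, and put

$$Z(J,b)=\sum_{s=1}^kb_sI_s(J).$$

For fixed $J$, add the inequalities (8) over all $b\in B_q$ and all reversed $s$ with $b_s=1$. A vector $b\in B_q$ occurs $Z(J,b)$ times on the left. A vector $\bar b\in B_{q-1}$ occurs on the right once for each reversed block in which it is zero, which is again $Z(J,b)$ times. Thus

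$$\sum_{b\in B_q}Z(J,b)\big(g(J,b)-g(J,\bar b)\big)\leq0.\tag{10}$$

Now draw $J\in\mathcal J$ and $b\in B_q$ uniformly and independently, and put $\Delta=g(J,b)-g(J,\bar b)$. Then $|\Delta|\leq1$, the advantage of $g$ is $\mathbb E\Delta/2$, and (10) gives $\mathbb E(Z\Delta)\leq0$.

By (B), $\mathbb EI_s\geq1/9$ for every $s$. Hence $\mu=\mathbb EZ\geq q/9$. For $s\neq s'$, the variables $I_s$ and $I_{s'}$ are independent, and

$$\mathbb E(b_sb_{s'})=\frac{q(q-1)}{k(k-1)}\leq\Big(\frac qk\Big)^2.$$

So the 0-1 variables $b_sI_s$ have nonpositive covariances, and $\operatorname{Var}Z\leq\mu$. It follows that

$$\mu\,\mathbb E\Delta\leq\mathbb E\big((\mu-Z)\Delta\big)\leq\mathbb E|Z-\mu|\leq\sqrt\mu.$$

By (9), the advantage of $g$ is therefore at most

$$\frac1{2\sqrt\mu}\leq\frac3{2\sqrt q}\leq\frac32\sqrt{\frac{10}{3\log N}}<\frac3{\sqrt{\log N}}.\qquad\square$$

### PROOF OF THEOREM 5

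Let $K\geq3$ and $1\leq r\leq K$ be integers, to be chosen at the end. Let $M$ be a prime between $K^3$ and $2K^3$, and assume $M\leq p$. The blocks are the pairs $(t,i)$ with $1\leq t\leq K$ and $1\leq i\leq r$. Those with the same $t$ form *row* $t$.

The observations and their weights are defined by the following experiment, in which all draws are independent.

1. Draw $a,c\in\mathbb Z_p$ and $a_1,c_1,\dots,a_r,c_r\in\mathbb Z_M$ uniformly. Let $\lambda_{t,i}\in\{0,\dots,M-1\}$ be the residue of $a_i+tc_i$ modulo $M$, and put $j_{t,i}=a+\lambda_{t,i}c\pmod p$.

2. Draw $i_1,\dots,i_K$ from the distribution $\pi$ on $\{1,\dots,r\}$ with $\pi_i$ proportional to $(19/20)^{i-1}$. Let $b^0$ have its zeros exactly in the blocks $(t,i_t)$. For $1\leq t\leq K$, let $b^t$ be obtained from $b^0$ by changing the zero of row $t$ into a one.

3. With probability $1/2$, output $X(J,b^0)$ with value 0. Otherwise, draw $t\in\{1,\dots,K\}$ uniformly and output $X(J,b^t)$ with value 1.

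No vector can receive both values, since the value is 1 exactly when some row of bits consists entirely of ones. The instance is the distribution of the output conditioned on the event

$$i_1+\dots+i_K\leq40K.\tag{11}$$

The distribution $\pi$ is that of a geometric variable of mean 20 and second moment 780, conditioned to be at most $r$. The conditioning lowers both moments. By Chebyshev's inequality, (11) fails with probability at most $780K/(20K)^2<2/K$. Hence conditioning on (11) changes the agreement of any function by at most $2/K$.

At most $\binom{40K}K\leq2^{40K}$ sequences of positive integers satisfy (11). The conditioned experiment thus has at most

$$2K\,p^2M^{2r}2^{40K}\tag{12}$$

outcomes. The observations and their rational weights can be listed in time polynomial in this number.

In case (A), equation (7) shows that

$$\bigvee_{t=1}^K\ \bigwedge_{i=1}^r\ \bigvee_jz_{(t,i),j}\,\ell_{(t,i),j}$$

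is a unate extension. Expanding it gives a disjunctive form of order at most $2r$.

In case (B), let $g$ be $\varepsilon$-positive. We estimate its agreement in the experiment without the condition (11). Call $(a,c)$ *good* if each of the $Kr$ assignments $\alpha_{(t,i)}$ falsifies $C_{a+\lambda c}$ for at least one tenth of the values $\lambda\in\{0,\dots,M-1\}$, indices being taken modulo $p$. These $M$ indices are uniform and pairwise independent. By (B) and Chebyshev's inequality, $(a,c)$ fails to be good with probability at most

$$Kr\cdot\frac{90^2}{4M}\leq\frac{2025}K.\tag{13}$$

Fix a good pair $(a,c)$. Probabilities and expectations below are conditional on it.

Let $\varphi_t$ be the least $i$ such that $(t,i)$ is reversed, with $\varphi_t=\infty$ if there is none. The variables $\lambda_{t,1},\dots,\lambda_{t,r}$ are independent and uniform, so

$$\Pr(\varphi_t=i)\leq(9/10)^{i-1},\qquad\Pr(\varphi_t=\infty)\leq(9/10)^r.$$

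Put $W_t=1/\pi_{i_t}$ if $i_t=\varphi_t$, and $W_t=0$ otherwise. Averaging $W_t$ over $i_t$ alone gives 1 if $\varphi_t<\infty$, and 0 otherwise. In particular, $\mathbb EW_t\leq1$. Since $\pi_i\geq\frac1{20}(19/20)^{i-1}$, we also have

$$\mathbb EW_t^2=\sum_{i=1}^r\frac{\Pr(\varphi_t=i)}{\pi_i}\leq20\sum_{i\geq1}(18/19)^{i-1}=380.$$

For $t\neq t'$, the $2r$ variables $\lambda_{t,i},\lambda_{t',i}$ are independent, so $W_t$ and $W_{t'}$ are independent. The average $W=\frac1K\sum_tW_t$ therefore has mean at most 1 and variance at most $380/K$.

The vector $X(J,b^t)$ does not depend on $i_t$. Also, $W_t\neq0$ implies that $(t,i_t)$ is reversed, so that (8) applies. These two facts give, in turn,

$$\mathbb E\,g(J,b^t)\leq(9/10)^r+\mathbb E\big(W_t\,g(J,b^t)\big)\leq(9/10)^r+\mathbb E\big(W_t\,g(J,b^0)\big).$$

Averaging over $t$, we get

$$\frac1K\sum_{t=1}^K\mathbb E\,g(J,b^t)-\mathbb E\,g(J,b^0)\leq(9/10)^r+\mathbb E(W-1)_+\leq(9/10)^r+\sqrt{380/K}.$$

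The left-hand side is twice the conditional advantage of $g$. Allowing for (13) and for the conditioning on (11), we find that every unate function has advantage at most

$$\tfrac12(9/10)^r+C_0/\sqrt K\tag{14}$$

on the constructed instance, where $C_0$ is an absolute constant.

For (a), take $K\geq r$ to be a constant large enough that $C_0/\sqrt K\leq\frac12(9/10)^r$, and take $p\geq M$. Then (12) is $O(p^2)$, and (14) is at most $(9/10)^r$.

For (b), take $K=\lceil\log p\rceil$ and $r=\lceil4\log K\rceil$. For large $p$, the conditions $r\leq K$ and $M\leq p$ hold. Since $M^{2r}=2^{O(\log^2K)}$, the number (12) is $2^{O(K)}$. The reduction is therefore polynomial, and $\log N=O(K)$. As $(9/10)^r\leq K^{-1/2}$, the bound (14) is $O(1/\sqrt{\log N})$. Finally, $j_{1,1}$ takes all $p$ values, so $N\geq p$ and $2r=O(\log\log N)$. □
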